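# Forward Greedy Selection Matches the Best $K$-Sparse Loss in $4\kappa K$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study orthogonal matching pursuit and forward stepwise regression for sparse minimization of a smooth loss with restricted condition number $\kappa$. Existing guarantees require about $\kappa K\log(1/\varepsilon)$ iterations to come within $\varepsilon$ of the best $K$-sparse loss, and at least order $\kappa K\log\kappa$ iterations to recover a $K$-sparse signal. We remove both logarithms without changing the algorithms. After $\lceil4\kappa K\rceil$ iterations, the loss is no larger than that of any $K$-sparse vector. The constant $4$ is best possible for both algorithms, even for noiseless least squares with normalized columns. The same argument removes the logarithm from the Lebesgue-type inequality for the weak Chebyshev greedy algorithm with the trigonometric system in $L_r$, $2\le r<\infty$, which answers a question of Temlyakov in this range.

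**Key words.** Sparse optimization, orthogonal matching pursuit, forward stepwise regression, restricted strong convexity, iteration complexity.

## 1 Introduction

Feature selection, compressed sensing and nonlinear approximation all lead to the problem

$$\min_{\beta\in\mathbb R^p}F(\beta)\quad\text{subject to}\quad\|\beta\|_0\le K,\tag{1.1}$$

where $F$ is a differentiable loss. The problem is NP-hard already for least squares [12]. One therefore allows more than $K$ variables and asks how many are needed to match its optimal value.

The classical approach adds one variable at a time and refits the model. Orthogonal matching pursuit (OMP) [13] adds the variable with the largest partial derivative in absolute value. Forward stepwise regression (FS) adds the variable that lowers the loss most. Their guarantees depend on $\kappa=L/m$, where $L$ bounds the curvature along single coordinates and $m$ is a restricted strong convexity constant.

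Natarajan [12] analyzed FS for least squares. For general losses, Shalev-Shwartz, Srebro and Zhang [14] showed that $F(\beta^T)\le F(\beta^*)+\varepsilon$ for a $K$-sparse $\beta^*$ once the number of iterations satisfies

$$T\ge\kappa K\log\frac{F(0)-F(\beta^*)}{\varepsilon}.\tag{1.2}$$

The analyses based on weak submodularity [5, 6] have the same logarithm. Zhang [20] proved that OMP recovers $\beta^*$, up to an error proportional to a restricted norm of $\nabla F(\beta^*)$, once

$$T\ge4\kappa K\log(20M_K/m),\tag{1.3}$$

where $M_K\ge L$ is the smoothness constant along $K$-sparse directions. See [4, 11, 18] for related bounds. Somani et al. [15] gave upper and lower bounds for OMP that agree up to logarithmic factors.

Guarantees for (1.1) whose support size does not depend on $\varepsilon$ have come from other algorithms. Iterative hard thresholding uses $O(\kappa^2K)$ variables [8]. The thresholding rules of Liu and Barber [10] and the adaptive regularization methods of Axiotis and Sviridenko [1, 2] use $O(\kappa K)$ variables. In these results, $\kappa$ is defined through smoothness along several coordinates at once.

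In the other direction, an example of Foster, Karloff and Thaler [7] forces greedy methods to use $\Omega(\kappa K)$ variables; see [1, Section 5]. Under a small-set expansion hypothesis, Lin, Mirrokni and Woodruff [9] ruled out $O(\kappa^{1-\gamma}K)$ variables, for every fixed $\gamma>0$, for all polynomial-time algorithms. These results leave open whether forward selection needs the logarithms in (1.2) and (1.3).

### 1.1 Contribution

We show that it needs neither. For OMP and FS, and every $K$-sparse $\beta^*$, we prove

$$F(\beta^T)-F(\beta^*)\le\left(\frac{(4\kappa K-T)_+}{4\kappa K+T}\right)^2\big(F(0)-F(\beta^*)\big)_+ .$$

The right side is zero as soon as $T\ge4\kappa K$. Nothing is assumed about $\nabla F(\beta^*)$, the sizes of the coefficients, or smoothness along more than one coordinate.

We also construct least squares problems on which both algorithms need $(4-o(1))\kappa K$ iterations as $\kappa,K\to\infty$. This determines their worst-case complexity, including the leading constant.

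The upper bound starts from a known one-step inequality [14, 20]. The usual analysis replaces the coefficients of $\beta^*$ in it by their worst possible values, separately at each iteration. Those values change with the size of the gradient, while $\beta^*$ does not. We keep the coefficients fixed and sum over the whole run. Each coefficient then accounts for at most $4\kappa$ iterations, whatever its size.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\beta\|_0$ for the number of nonzero entries, $e_j$ for a standard basis vector, and $a_+=\max(a,0)$. The comparator $\beta^*$ is any vector with $\|\beta^*\|_0\le K$, and $\mathcal A^*$ is its support. For an index set $\mathcal A$, the vector $\nabla_{\mathcal A}F$ collects the corresponding partial derivatives, and $\beta(\mathcal A)$ minimizes $F$ over vectors supported in $\mathcal A$.

### 1.3 Organization

Section 2 describes the algorithms. Section 3 states the upper bounds and the matching lower bound. Section 4 gives applications, and Section 5 concludes. The proofs are in the Appendix.

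## 2 Methodology

### 2.1 Forward greedy selection

Both algorithms alternate between choosing a variable and refitting.

> **Forward greedy selection**
>
> **Step 0.** Set $\mathcal A^0=\emptyset$, $\beta^0=0$ and $k=0$.
>
> **Step 1.** If $\nabla F(\beta^k)=0$, stop. Otherwise choose $j\notin\mathcal A^k$ by one of two rules:
> - (OMP) maximize $|\nabla_jF(\beta^k)|$;
> - (FS) minimize $F(\beta(\mathcal A^k\cup\{j\}))$.
>
> **Step 2.** Set $\mathcal A^{k+1}=\mathcal A^k\cup\{j\}$ and $\beta^{k+1}=\beta(\mathcal A^{k+1})$. Increase $k$ and return to Step 1.

Ties are broken arbitrarily. If the algorithm stops, all later iterates equal the last one. The minimizers that we use exist and are unique under Assumption 3.1 below.

### 2.2 Effective step size

We measure the progress of an iteration by

$$\tau^k=\frac{F(\beta^k)-F(\beta^{k+1})}{\|\nabla F(\beta^k)\|_\infty^2}.\tag{2.1}$$

This quantity can be observed during the run. Smoothness is needed only to bound it from below.

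**Assumption 2.1.** There is $L>0$ such that, for all $\beta$, $j$ and $t\in\mathbb R$,
$$F(\beta+te_j)\le F(\beta)+t\nabla_jF(\beta)+\tfrac L2t^2 .$$

**Lemma 2.1.** *Under Assumption 2.1, every iteration of OMP or FS has $\tau^k\ge1/(2L)$.*

*Proof.* See Appendix A.1. ∎

## 3 Convergence Analysis

We use restricted strong convexity at a level $s$.

**Assumption 3.1.** There is $m>0$ such that, whenever $|\operatorname{supp}(\beta)\cup\operatorname{supp}(\beta')|\le s$,
$$F(\beta')\ge F(\beta)+\langle\nabla F(\beta),\beta'-\beta\rangle+\tfrac m2\|\beta'-\beta\|^2 .$$

Our first theorem bounds the total effective step size that can be spent before the loss reaches $F(\beta^*)$.

**Theorem 3.1.** *Let Assumption 3.1 hold. Let $\beta^k=\beta(\mathcal A^k)$, $0\le k\le T$, have nonincreasing losses, where the $\mathcal A^k$ are arbitrary sets with $|\mathcal A^k\cup\mathcal A^*|\le s$. If $F(\beta^T)>F(\beta^*)$, then the steps (2.1) are well defined and*

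$$x:=\frac m{2K}\sum_{k<T}\tau^k<1,\qquad F(\beta^T)-F(\beta^*)\le\Big(\frac{1-x}{1+x}\Big)^2\big(F(\beta^0)-F(\beta^*)\big).$$

*Proof.* See Appendix A.2. ∎

**Remark 3.1.** The theorem requires neither smoothness nor nested active sets. It therefore applies to warm starts, approximate selection rules and methods that also delete variables.

Combining it with Lemma 2.1 gives the main result.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, put $\kappa=L/m$, and let $T+K\le s$. For OMP and FS, and every $\beta^*$ with $\|\beta^*\|_0\le K$,*

$$F(\beta^T)-F(\beta^*)\le\left(\frac{(4\kappa K-T)_+}{4\kappa K+T}\right)^2\big(F(0)-F(\beta^*)\big)_+ .\tag{3.1}$$

*In particular, if $T\ge4\kappa K$, then*
$$F(\beta^T)\le\min_{\|\beta\|_0\le K}F(\beta).$$

*Proof.* See Appendix A.3. ∎

**Remark 3.2.** Since $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$, the factor in (3.1) is at most $e^{-T/(\kappa K)}$. Thus (3.1) also implies (1.2). As in the earlier results, $m$ is measured at a level that includes the selected variables.

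Estimation and support recovery follow.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $T\ge4\kappa K$. Then*

$$\|\beta^T-\beta^*\|\le\frac2m\max_{|\mathcal A|\le T+K}\|\nabla_{\mathcal A}F(\beta^*)\|.\tag{3.2}$$

*If every nonzero $|\beta_i^*|$ exceeds the right side, then $\mathcal A^*\subseteq\mathcal A^T$. If $\nabla F(\beta^*)=0$, then $\beta^T=\beta^*$.*

*Proof.* See Appendix A.4. ∎

**Remark 3.3.** Compared with (1.3), the factor $\log(20M_K/m)$ has disappeared, and with it all dependence on $M_K$.

The next theorem shows that the constant $4$ cannot be reduced, even for exact recovery.

**Theorem 3.4.** *For every $\eta\in(0,1)$ there are $K_0$ and $\kappa_0$ with the following property. For all $K\ge K_0$ and $\kappa\ge\kappa_0$, there exist a vector $\beta^*$ with $\|\beta^*\|_0\le K$ and a matrix $X$ with unit columns such that*

$$\kappa^{-1}I\preceq X^\top X\preceq(1+\eta)I,$$

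*and, for $F(\beta)=\frac12\|X\beta-X\beta^*\|^2$, every run of OMP or FS has*

$$F(\beta^T)>F(\beta^*)\qquad\text{for all }T\le(4-\eta)\kappa K.$$

*Proof.* See Appendix A.5. ∎

**Remark 3.4.** These instances satisfy the assumptions with $L=1$ and $m=1/\kappa$ at every level. The ordinary condition number of $X^\top X$ is at most $(1+\eta)\kappa$, so the constant is also sharp for that definition of $\kappa$. Sharpness refers to these two algorithms and to large $\kappa$. Fewer iterations suffice for recovery with nearly orthogonal designs [18].

## 4 Applications

### 4.1 Linear regression

Let $X$ have unit columns and full column rank. Let $\mathrm{Opt}(\varepsilon)$ be the smallest support size of a vector with $\|X\beta-y\|\le\varepsilon$, assuming that one exists. Natarajan [12] proved that FS reaches this accuracy within

$$\big\lceil18\,\mathrm{Opt}(\varepsilon/2)\,\|X^+\|^2\log(\|y\|/\varepsilon)\big\rceil$$

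iterations, where $\|X^+\|$ is the operator norm of the pseudoinverse. Theorem 3.2, with $L=1$ and $m=\|X^+\|^{-2}$, improves this to

$$\big\lceil4\,\mathrm{Opt}(\varepsilon)\,\|X^+\|^2\big\rceil .$$

For high-dimensional designs we obtain a prediction bound of order $\sigma^2\kappa K\log(p)/n$.

**Theorem 4.1.** *Let $y=X\beta^*+\xi$, where $\xi\sim N(0,\sigma^2I_n)$ and the columns of $X$ have norm at most $\sqrt n$. Suppose that $\|Xv\|^2\ge nm\|v\|^2$ whenever $\|v\|_0\le T+K$, where $T=\lceil4K/m\rceil$. Run OMP or FS on $F(\beta)=\|y-X\beta\|^2/(2n)$. With probability at least $1-\delta$,*

$$\frac1n\|X(\beta^T-\beta^*)\|^2\le\frac{16\sigma^2}{n}\Big((T+K)\log(ep)+\log\frac1\delta\Big).$$

*Proof.* See Appendix A.6. ∎

### 4.2 Logistic regression

Let $y_i\in\{0,1\}$, and let the design have rows $x_i^\top$ and columns of norm at most $\sqrt n$. For $\lambda>0$ consider

$$F(\beta)=\frac1n\sum_{i=1}^n\Big(\log(1+e^{x_i^\top\beta})-y_ix_i^\top\beta\Big)+\frac\lambda2\|\beta\|^2 .$$

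The assumptions hold with $L=\frac14+\lambda$ and $m=\lambda$. By Theorem 3.2, both algorithms match the best $K$-sparse value after $\lceil(4+1/\lambda)K\rceil$ iterations, however strongly the features are correlated.

### 4.3 Approximation in $L_r$

Let $2\le r<\infty$. Let $(\varphi_j)$ be a real orthonormal system on a probability space, with $\|\varphi_j\|_r\le D$ for all $j$. Write $\sigma_K(f)$ for the infimum of the $L_r$ errors of $K$-term approximations to $f$. For $u\ne0$, let $N_u$ be the functional of norm one with $N_u(u)=\|u\|_r$.

The weak Chebyshev greedy algorithm with parameter $\omega\in(0,1]$ is the analogue of OMP in this setting. It starts from $f_0=f$ and selects an index $j$ with

$$|N_{f_k}(\varphi_j)|\ge\omega\sup_i|N_{f_k}(\varphi_i)|.$$

The next residual $f_{k+1}$ is $f$ minus its best approximation from the span of the selected functions. A zero residual stays zero.

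**Theorem 4.2.** *For every $f\in L_r$ and $\eta>0$,*

$$\|f_T\|_r\le(1+\eta)\,\sigma_K(f)\qquad\text{whenever}\qquad T\ge\frac{16(r-1)D^2}{\omega^2}\Big(1+\frac2\eta\Big)K .$$

*Proof.* See Appendix A.7. ∎

**Remark 4.1.** The real trigonometric system has $D=\sqrt2$. Temlyakov asked whether $O(K)$ iterations give error $O(\sigma_K(f))$ for this system [16, Open Problem 7.1]. He later proved that $O(K\log(K+1))$ iterations suffice for $2\le r<\infty$ [17]. Theorem 4.2 gives a positive answer in this range. Normalizing the system in $L_r$, as he does, only replaces $\omega$ by $\omega/D$ in the bound.

## 5 Conclusion

The worst-case number of iterations that OMP and FS need to match the best $K$-sparse loss is $(4+o(1))\kappa K$ as $\kappa,K\to\infty$. The upper bound $\lceil4\kappa K\rceil$ holds for all $\kappa$ and $K$. Thus plain forward selection attains a support size that is linear in the condition number and independent of the accuracy. The proof uses the fact that each coefficient of the comparator is either selected or entirely missed. Greedy rank-one methods for matrices lack this property, and our argument does not cover them.

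## Appendix

### A.1 Proof of Lemma 2.1

Let $j$ maximize $|\nabla_jF(\beta^k)|$. Since $\nabla_{\mathcal A^k}F(\beta^k)=0$ and the gradient is nonzero, $j\notin\mathcal A^k$. Under OMP, take $j$ to be the selected index. Under either rule,

$$F(\beta^{k+1})\le F\big(\beta^k-L^{-1}\nabla_jF(\beta^k)e_j\big)\le F(\beta^k)-\frac{\|\nabla F(\beta^k)\|_\infty^2}{2L}.\qquad∎$$

### A.2 Proof of Theorem 3.1

We first prove a summation lemma. Integrating a gradient inequality along a descent sequence is a standard device in Kurdyka–Łojasiewicz analysis [3]. For the function $H$ below, the resulting integral is bounded independently of the $a_i$.

**Lemma A.1.** *Let $m>0$ and $a_1,\dots,a_K\ge0$, and define*

$$H(g)=\sum_{i=1}^K\Big(ga_i-\frac m2a_i^2\Big)_+ ,\qquad g\ge0.$$

*Suppose that $\Delta_0\ge\dots\ge\Delta_T>0$ and $\Delta_k\le H(g_k)$ for $k<T$. Then*

$$x:=\frac m{2K}\sum_{k<T}\frac{\Delta_k-\Delta_{k+1}}{g_k^2}<1\qquad\text{and}\qquad\Delta_T\le\Big(\frac{1-x}{1+x}\Big)^2\Delta_0 .$$

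*Proof.* Each $g_k$ is positive because $H(0)=0$. We may assume $\Delta_T<\Delta_0$, since otherwise $x=0$.

Put $c_i=ma_i/2$, so that $H(g)=\frac2m\sum_ic_i(g-c_i)_+$. This function is continuous, unbounded, and strictly increasing where it is positive. It therefore has an increasing inverse on $(0,\infty)$. Let $u=H^{-1}(\Delta_T)$ and $v=H^{-1}(\Delta_0)$, so that $0<u<v$.

For $z\in[\Delta_{k+1},\Delta_k]$ we have $g_k\ge H^{-1}(z)$. Hence

$$\sum_{k<T}\frac{\Delta_k-\Delta_{k+1}}{g_k^2}\le\int_{\Delta_T}^{\Delta_0}\frac{dz}{H^{-1}(z)^2}=\int_u^v\frac{H'(g)}{g^2}\,dg=\frac2m\sum_ix_i,$$

where

$$x_i=c_i\int_u^v\frac{\mathbf 1\{g>c_i\}}{g^2}\,dg=\min(1,c_i/u)-\min(1,c_i/v).$$

Put $b=1-u/v$ and $\bar x=K^{-1}\sum_ix_i$. Each $x_i$ lies in $[0,b]$, so $0<x\le\bar x\le b<1$. This proves the first claim.

For the second claim, we use

$$c_i(u-c_i)_+\le u^2\,\frac{x_i}b\Big(1-\frac{x_i}b\Big),\qquad c_i(v-c_i)_+-c_i(u-c_i)_+\ge uv\,x_i .$$

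If $c_i\le u$, then $x_i=bc_i/u$ and both are equalities. If $c_i>u$, the left sides equal $0$ and $c_ivx_i$, so both again hold. Summing over $i$, with Jensen's inequality for the first, gives

$$\frac m2\Delta_T\le Ku^2\,\frac{\bar x}b\Big(1-\frac{\bar x}b\Big),\qquad\frac m2(\Delta_0-\Delta_T)\ge Kuv\,\bar x .$$

Since $u/v=1-b$, it follows that

$$\frac{\Delta_T}{\Delta_0-\Delta_T}\le\frac1{\bar x}\Big(\frac{\bar x}b-\bar x\Big)\Big(1-\frac{\bar x}b\Big)\le\frac{(1-\bar x)^2}{4\bar x}.$$

Thus $\Delta_T/\Delta_0\le(1-\bar x)^2/(1+\bar x)^2$. This expression decreases on $[0,1]$, and $x\le\bar x$. ∎

We now prove the theorem. Let $\Delta_k=F(\beta^k)-F(\beta^*)$ and $g_k=\|\nabla F(\beta^k)\|_\infty$. The gradient at $\beta^k$ vanishes on $\mathcal A^k$, and $\beta^k$ vanishes off $\mathcal A^k$. As in [14, 20], Assumption 3.1 therefore gives

$$\Delta_k\le\langle\nabla F(\beta^k),\beta^k-\beta^*\rangle-\frac m2\|\beta^k-\beta^*\|^2\le\sum_{i\in\mathcal A^*\setminus\mathcal A^k}\Big(g_k|\beta_i^*|-\frac m2|\beta_i^*|^2\Big).$$

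Let $a_1,\dots,a_K$ be the nonzero $|\beta_i^*|$, padded with zeros. The last sum is at most $H(g_k)$, with the same function $H$ for every $k$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.2

If $F(\beta^T)\le F(\beta^*)$, then (3.1) holds. Otherwise Theorem 3.1 applies, because $|\mathcal A^k\cup\mathcal A^*|\le T+K\le s$. In particular, the gradients at $\beta^0,\dots,\beta^{T-1}$ are nonzero, so $T$ iterations were performed. By Lemma 2.1,

$$\frac T{4\kappa K}\le x<1 .$$

Since $(1-x)/(1+x)$ is decreasing, (3.1) follows. ∎

### A.4 Proof of Theorem 3.3

Let $v=\beta^T-\beta^*$ and $\mathcal A=\mathcal A^T\cup\mathcal A^*$. Theorem 3.2 and Assumption 3.1 give

$$0\ge F(\beta^T)-F(\beta^*)\ge-\|\nabla_{\mathcal A}F(\beta^*)\|\,\|v\|+\frac m2\|v\|^2 .$$

This proves (3.2). Any $i\in\mathcal A^*\setminus\mathcal A^T$ has $|\beta_i^*|\le\|v\|$, and the remaining claims follow. ∎

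### A.5 Proof of Theorem 3.4

The true columns will come in groups of size $G$, with slowly decreasing coefficients. After selecting a group, the algorithm will be forced to select about $4\kappa G$ irrelevant columns, which we call decoys.

**Step 1: parameters.** For an integer $N\ge40$, put

$$h=\frac2N,\quad\rho=1-h,\quad q=\frac1{1+h},\quad\Gamma=\frac1{2h},\quad\chi=\frac12+2h,$$

$$P_0=\frac1{1+\rho^2\Gamma},\qquad\alpha=\frac{1-P_0}{\rho^2\chi^2}.$$

As $N\to\infty$, we have $\alpha\to4$. We can therefore fix integers $N$, $J$ and $G\ge2$ with

$$\alpha(1-2h)\frac J{J+N}>4-\eta,\qquad\frac G{G-1}<1+\eta.\tag{A.1}$$

Fix also numbers $1\ge\theta_1>\dots>\theta_{J+N}\ge1-h$. Set

$$\mu=\frac1{(1-2h)\kappa},\qquad M=\lfloor\alpha G/\mu\rfloor .$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$ with $N,J,G,\theta$ fixed. They are uniform in all indices.

For $1\le t\le M$, define

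$$P_t=P_0+\frac{t(1-P_0)}M,\qquad b_t=\frac1\rho\Big(\frac1{P_{t-1}}-\frac1{P_t}\Big)^{1/2}=\frac1\rho\Big(\frac{1-P_0}{MP_{t-1}P_t}\Big)^{1/2}.$$

The $b_t$ are strictly decreasing and are $O(\sqrt\mu)$. The tail sums $\gamma_t=\sum_{t'>t}b_{t'}^2$ satisfy $\gamma_0=\Gamma$, $\gamma_M=0$ and $P_t=1/(1+\rho^2\gamma_t)$. Moreover,

$$b_{t+1}P_t=(\chi+o(1))\sqrt{\mu/G},\qquad0\le t<M.\tag{A.2}$$

**Step 2: the instance.** For $z\in\mathbb R^{J+N}$, define the linear forms

$$u_l(z)=\sum_{i\ge l}z_i\quad(1\le l\le J+1),\qquad\ell_l(z)=u_{l+1}(z)-\rho u_l(z)\quad(1\le l\le J).$$

The columns lie in the orthogonal sum of three kinds of spaces:

- the space $\mathbb R^{J+N}$;
- a space with orthonormal basis $d_{l,t}$, for $1\le l\le J$ and $1\le t\le M$;
- spaces $Z_1,\dots,Z_{J+N}$, each of dimension $G-1$.

Put

$$Bz=\sum_{l,t}b_t\ell_l(z)\,d_{l,t},\qquad a_i=\sqrt\mu\,(e_i+Be_i).$$

Since $\|Bz\|^2=\Gamma\sum_l\ell_l(z)^2$, we have $\|B\|=O(1)$ and $\|a_i\|=O(\sqrt\mu)$.

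The columns of $X$ are the decoys $d_{l,t}$ and the true columns

$$X_{i,c}=\frac{\theta_i}{\sqrt G}\,a_i+\zeta_{i,c},\qquad1\le i\le J+N,\quad1\le c\le G .$$

Here $\zeta_{i,1},\dots,\zeta_{i,G}$ are the vertices of a regular simplex centered at the origin of $Z_i$. Its radius $r_i=1-O(\mu)$ is chosen so that $\|X_{i,c}\|=1$. The vertices sum to zero, and their Gram matrix is

$$r_i^2\,\frac G{G-1}\Big(I-\frac1G\mathbf 1\mathbf 1^\top\Big).\tag{A.3}$$

We call $\{X_{i,c}\}_c$ *group* $i$ and $\{d_{l,t}\}_t$ *block* $l$.

Let $z_i^*=q^i-q^{i+1}$ for $i\le J$, and $z_i^*=q^{J+1}/N$ for $i>J$. Then

$$u_l(z^*)=q^l,\qquad\ell_l(z^*)=h^2q^{l+1}.$$

Give $X_{i,c}$ the coefficient $z_i^*/(\theta_i\sqrt G)$, and give every decoy the coefficient zero. This defines $\beta^*$. It has $K_1=G(J+N)$ nonzero entries, and $X\beta^*=\sum_iz_i^*a_i$.

**Step 3: the spectrum.** Write the coefficients of a vector $\beta$ on the true columns as $z_i/\sqrt G+w_{i,c}$, where $\sum_cw_{i,c}=0$. Let $\nu$ be its vector of decoy coefficients, and let $\Theta=\operatorname{diag}(\theta_i)$. Then $\|\beta\|^2=\|z\|^2+\|w\|^2+\|\nu\|^2$, and

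$$\|X\beta\|^2=\mu\|\Theta z\|^2+\|\nu+\sqrt\mu B\Theta z\|^2+\frac G{G-1}\sum_ir_i^2\|w_i\|^2 .$$

The first two terms sum to at most $(1+O(\sqrt\mu))(\|z\|^2+\|\nu\|^2)$. With (A.1), this gives $X^\top X\preceq(1+\eta)I$ for large $\kappa$.

For the lower bound, use $\|\nu+e\|^2\ge\mu\|\nu\|^2-\frac\mu{1-\mu}\|e\|^2$, which holds for all vectors $\nu,e$. The first two terms then sum to at least

$$\mu\big((1-h)^2-O(\mu)\big)\|z\|^2+\mu\|\nu\|^2 .$$

Hence $X^\top X\succeq(1-2h)\mu I=\kappa^{-1}I$ for large $\kappa$.

**Step 4: the residuals.** For $1\le j\le J$ and $0\le t\le M$, let *state* $(j,t)$ mean that the selected columns are exactly groups $1,\dots,j$, blocks $1,\dots,j-1$, and $d_{j,1},\dots,d_{j,t}$. Call the empty selection state $(0,M)$.

A complete group $i$ spans $a_i$ and $Z_i$. The space $Z_i$ is orthogonal to $X\beta^*$ and to all columns outside that group. The least squares residual in state $(j,t)$ is therefore

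$$R=\sqrt\mu\Big(z+\sum_{d_{l,t'}\text{ unselected}}b_{t'}\ell_l(z)\,d_{l,t'}\Big),$$

where $z$ minimizes

$$Q(z)=\|z\|^2+\gamma_t\ell_j(z)^2+\Gamma\sum_{l>j}\ell_l(z)^2$$

subject to $z_i=z_i^*$ for $i>j$. Terms with index $j$ are absent when $j=0$. Note that $\langle R,a_i\rangle=\frac\mu2\partial_iQ(z)$.

Expanding both sides verifies the identity

$$(u-v)^2+\Gamma(v-\rho u)^2+\frac h2v^2=\frac h2u^2+\Gamma\big((1+h)v-u\big)^2 .$$

Also, since $h/2=1/N$,

$$\sum_{i>J}z_i^2=\frac h2u_{J+1}^2+\sum_{i>J}\Big(z_i-\frac{u_{J+1}}N\Big)^2 .$$

Apply the identity with $(u,v)=(u_l,u_{l+1})$ for $l=J,\dots,j+1$, and use $\ell_j=hu_{j+1}-\rho z_j$. This gives

$$Q(z)=\sum_{i\le j}z_i^2+\gamma_t(hu_{j+1}-\rho z_j)^2+\frac h2u_{j+1}^2+W(z),$$

where

$$W(z)=\Gamma\sum_{l=j+1}^J\big((1+h)u_{l+1}-u_l\big)^2+\sum_{i>J}\Big(z_i-\frac{u_{J+1}}N\Big)^2 .$$

On the constraint set, $u_{j+1}=q^{j+1}$, and every square in $W$ is zero. So $W$ and its gradient vanish there. Minimizing over $z_1,\dots,z_j$ gives $\ell_j(z)=hq^{j+1}P_t$, and then

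$$\tfrac12\partial_iQ(z)=hq^{j+1}\big(\tfrac12+h\gamma_tP_t\big)\qquad\text{for every }i>j.$$

Put $U_j=\mu hq^{j+1}/\sqrt G$, which is of exact order $\mu$. Using (A.2) and $h/P_0=(1+h^2)/2$, we obtain

$$\langle R,X_{i,c}\rangle=\theta_i\big(\tfrac12+h\gamma_tP_t\big)U_j\qquad(i>j),\tag{A.4}$$

$$\langle R,d_{j,t+1}\rangle=(\chi+o(1))\,U_j\qquad(t<M),\tag{A.5}$$

$$0<\langle R,d_{l,t'}\rangle\le\sqrt\mu\,b_1h^2q^{j+1}=\Big(\chi\frac{1+h^2}2+o(1)\Big)U_j\le\frac{U_j}3\qquad(l>j).\tag{A.6}$$

The last inequality holds for large $\kappa$, because $h\le1/20$. The correlations of the unselected decoys in block $j$ are proportional to their weights $b_{t'}$.

**Step 5: the path of OMP.** Consider state $(j,t)$ with $t<M$. Since $\gamma_tP_t\le\rho^{-2}<1.2$, the correlations (A.4) are at most $(\chi-0.8h)U_j$. By (A.5) and (A.6), OMP selects $d_{j,t+1}$ and moves to state $(j,t+1)$.

Now consider state $(j,M)$ with $j<J$. Here $\gamma_M=0$, so the columns of group $j+1$ have correlation $\theta_{j+1}U_j/2$. Every other column has correlation at most $\theta_{j+2}U_j/2$ in absolute value. OMP therefore selects a column of group $j+1$. We show that it completes this group before selecting anything else.

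Suppose that it has added a nonempty proper subset $C$ of the group. Let $\Pi$ project onto the orthogonal complement of the columns selected in state $(j,M)$. The new residual has the form

$$R'=R-\sum_{c\in C}\lambda_c\,\Pi X_{j+1,c},\qquad\Pi X_{j+1,c}=\frac{\theta_{j+1}}{\sqrt G}\Pi a_{j+1}+\zeta_{j+1,c}.$$

The two summands in the second formula are orthogonal. By (A.3), the Gram matrix of the vectors $\Pi X_{j+1,c}$, $c\in C$, is at least $r_{j+1}^2I/(G-1)$. Their correlations with $R$ are $O(\mu)$, so the normal equations give $\lambda_c=O(\mu)$.

Every column outside group $j+1$ is orthogonal to $Z_{j+1}$, and so is $a_{j+1}$. Its correlation with the residual therefore changes by $O(\mu^{3/2})=o(U_j)$. Since $\sum_cX_{j+1,c}=\sqrt G\,\theta_{j+1}a_{j+1}$, we also get

$$\sum_{c=1}^G\langle R',X_{j+1,c}\rangle=G\big(\theta_{j+1}/2+o(1)\big)U_j .$$

Selected columns have zero correlation. Hence some unselected member of the group has correlation at least $(\theta_{j+1}/2-o(1))U_j$. Every column outside the group has correlation at most $(\theta_{j+2}/2+o(1))U_j$ in absolute value. So OMP stays in the group until it reaches state $(j+1,0)$.

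By induction, every run of OMP reaches state $(J,M)$.

**Step 6: the path of FS.** For least squares, FS maximizes the absolute correlation of a column divided by its distance from the selected span. These distances are at most $1$. We check that they are $1-o(1)$ for all unselected columns outside a partly selected group.

For a column in an untouched group $i$, the distance is at least $r_i$. For an unselected decoy $d_{l,t}$, take a unit vector in the selected span and write its component in $\mathbb R^{J+N}$ as $\sqrt\mu z$. Its inner product with the decoy is $\sqrt\mu\,b_t\ell_l(z)$, and $\sqrt\mu\|z\|\le1$. The projection of the decoy onto the selected span therefore has norm $c_lb_t$, where $c_l=O(1)$ does not depend on $t$. Its distance is $(1-c_l^2b_t^2)^{1/2}=1-O(\mu)$.

Within the current block, the FS score is thus increasing in $b_t$. All other comparisons in Step 5 hold with a margin that is a fixed positive multiple of $U_j$. Division by the distance cannot lower the score of a preferred column, and it multiplies the scores of the competing columns by $1+o(1)$. Hence FS passes through the same states.

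**Step 7: counting.** State $(J,M)$ is reached after $J(G+M)$ iterations. The residual is then still nonzero, because $X$ is injective and the last $N$ groups are unselected. By (A.1), there is $\eta'<\eta$ such that $JM\ge(4-\eta')\kappa K_1$ for all large $\kappa$.

For general $K$, take the direct sum of $\lfloor K/K_1\rfloor$ copies of the instance. The spectral bounds are unchanged. The selections made within each copy form a run of the same algorithm on that copy. A zero residual therefore requires more than

$$\lfloor K/K_1\rfloor\,(4-\eta')\kappa K_1$$

iterations. This is at least $(4-\eta)\kappa K$ once $K$ exceeds a constant depending only on $\eta$. ∎

### A.6 Proof of Theorem 4.1

Here $L=1$. Let $v=\beta^T-\beta^*$ and $s'=\min(T+K,p)$. Theorem 3.2 gives $F(\beta^T)\le F(\beta^*)$, that is, $\|Xv\|^2\le2\langle\xi,Xv\rangle$. Hence

$$\|Xv\|\le2\max_{|\mathcal A|=s'}\|\Pi_{\mathcal A}\xi\|,$$

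where $\Pi_{\mathcal A}$ projects onto the span of the columns in $\mathcal A$.

Gaussian concentration gives $\|\Pi_{\mathcal A}\xi\|\le\sigma(\sqrt{s'}+\sqrt{2u})$ with probability at least $1-e^{-u}$. Take $u=s'\log p+\log(1/\delta)$ and apply a union bound over at most $p^{s'}$ sets. With probability at least $1-\delta$, we obtain $\|Xv\|^2\le4\sigma^2(2s'+4u)$, which implies the claim. ∎

### A.7 Proof of Theorem 4.2

We use the following smoothness inequality [19]. For $2\le r<\infty$ and $u,w\in L_r$ with $u\neq0$,

$$\|u+w\|_r^2\le\|u\|_r^2+2\|u\|_rN_u(w)+(r-1)\|w\|_r^2 .\tag{A.7}$$

Let $f^*=\sum_i\beta_i^*\varphi_i$ have at most $K$ terms. Put $\varepsilon=\|f-f^*\|_r$ and $E_k=\|f_k\|_r$. Suppose that $E_T>(1+\eta)\varepsilon$. Define

$$\Delta_k=\tfrac12(E_k^2-\varepsilon^2),\qquad g_k=E_k\sup_i|N_{f_k}(\varphi_i)|,\qquad m=\frac\eta{2+\eta}.$$

Apply (A.7) with $u=f_k$ and $w$ a multiple of the selected function, and optimize the multiple. This gives

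$$\Delta_k-\Delta_{k+1}\ge\frac{\omega^2g_k^2}{2(r-1)D^2}.\tag{A.8}$$

Let $\mathcal S_k$ be the set of indices of $f^*$ not selected in the first $k$ iterations. By optimality, $N_{f_k}$ vanishes on the selected span. Thus $E_k=N_{f_k}(f)\le\varepsilon+N_{f_k}(f^*)$, and

$$\Delta_k\le E_k(E_k-\varepsilon)\le g_k\sum_{i\in\mathcal S_k}|\beta_i^*|.\tag{A.9}$$

Orthonormality and $\|\cdot\|_2\le\|\cdot\|_r$ give

$$\sum_{i\in\mathcal S_k}|\beta_i^*|^2\le\|f^*-(f-f_k)\|_2^2\le(E_k+\varepsilon)^2 .$$

Since $E_k>(1+\eta)\varepsilon$, we have $E_k-\varepsilon\ge m(E_k+\varepsilon)$. Therefore

$$\Delta_k\ge\frac m2\sum_{i\in\mathcal S_k}|\beta_i^*|^2.\tag{A.10}$$

Subtracting (A.10) from twice (A.9) yields $\Delta_k\le H(2g_k)$, where $H$ is built from the numbers $|\beta_i^*|$. Lemma A.1 and (A.8) now give

$$\frac{T\omega^2}{8(r-1)D^2}\le\sum_{k<T}\frac{\Delta_k-\Delta_{k+1}}{(2g_k)^2}<\frac{2K}m .$$

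This contradicts the assumed lower bound on $T$. Hence $E_T\le(1+\eta)\varepsilon$, and taking the infimum over $f^*$ proves the theorem. ∎
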